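\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ini}{\mathrm{in}}

\title{A Single-Loop Feedback-Penalty Method with Nearly Optimal Sample Complexity for Bilevel Problems with a Nonconvex Lower Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network approximations of optimal control of obstacle problems lead to stochastic bilevel problems with a nonconvex lower level. Song, Zeng, Zhang and Zhang proved that their algorithm S2-FOBA reduces the gradient of a rescaled Moreau-envelope penalty function at a rate approaching $N^{-1/8}$, where $N$ is the number of samples. That estimate does not imply feasibility, and it loses sight of the upper-level objective when the penalty is large. We give a single-loop variant in which the penalty is set by feedback. Under the same smoothness and noise assumptions, and a level-set condition that the obstacle problem always satisfies, both this gradient and the constraint violation are $\widetilde O(N^{-2/7})$. Moreover, after $\widetilde O(\eps^{-7})$ samples the output satisfies a relative stationarity test, which yields the Fritz John conditions of the unpenalized problem to accuracy $\eps$. If the lower-level Hessian is $\nu$-H\"older continuous, the cost is $\widetilde O(\eps^{-5-2/(1+\nu)})$. Lower bounds for all randomized algorithms match these costs up to one logarithm. For $\nu=1$ we obtain the exponent six, which is optimal for strongly convex lower levels, without assuming convexity, a Polyak--\L ojasiewicz inequality or a constraint qualification.
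\end{abstract}

\section{Introduction}

In optimal control of an obstacle problem, the state minimizes an energy that depends on the control \cite{MP}. Song, Zeng, Zhang and Zhang \cite{SZZZ} represent the state and the control by neural networks, and train them by a single-loop stochastic method called S2-FOBA. The lower-level problem is then nonconvex, its solutions need not be unique, and its Hessian may be singular. We determine, up to a logarithm, how many stochastic gradients are needed in this generality to find a nearly feasible point that passes a relative stationarity test.

\subsection{Model}

We consider
\begin{equation}\label{bilevel}
\min_{\theta=(\theta_y,\theta_u)} j(\theta)\quad\text{s.t.}\quad \theta_y\in\arg\min e(\cdot,\theta_u).
\end{equation}
In \cite{SZZZ}, the parameters determine a state $\hat y\in H_0^1(\Omega)$ above the obstacle and a control $\hat u\in L^2(\Omega)$, on a bounded domain $\Omega$. Up to the factor $|\Omega|^{-1}$,
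\begin{equation}\label{obstacle}
j=\frac12\|\hat y-y_d\|_{L^2}^2+\frac{\sigma_0}2\|\hat u\|_{L^2}^2,\qquad
e=\int_\Omega\Big(\frac12|\nabla\hat y|^2-(f+\hat u)\hat y\Big)\,dx,
\end{equation}
where $f,y_d\in L^2(\Omega)$ and $\sigma_0>0$. Gradients are estimated by sampling points of $\Omega$. Let
\begin{equation}\label{envelope}
e_\gamma(\theta)=\min_z\Big\{e(z,\theta_u)+\frac{\|z-\theta_y\|^2}{2\gamma}\Big\},\qquad
P=e-e_\gamma,\qquad \phi_c=\frac{j-\inf j}{c}+P .
\end{equation}
The Moreau-envelope reformulation \cite{GYYZZ,MEHA} replaces the constraint in \eqref{bilevel} by $P\le0$. For small $\gamma$, the resulting problem is equivalent to
\begin{equation}\label{relaxed}
\min_\theta j(\theta)\quad\text{s.t.}\quad\nabla_{\theta_y}e(\theta)=0,
\end{equation}
and $\phi_c$ is its penalty function, shifted and divided by the penalty parameter $c$.

\subsection{Moreau-Envelope Methods}

S2-FOBA is a stochastic counterpart of the method of \cite{MEHA}. For a prescribed nondecreasing sequence $c_k$ and a step-size exponent $p\in(3/4,1)$, Theorem~1 of \cite{SZZZ} bounds the smallest expected norm of $\nabla\phi_{c_k}$ over $N$ iterations by $O(N^{-(1-p)/2})$. (The two blocks of the gradient are evaluated half an iteration apart.) Minimizing $\phi_c$ is a nonconvex--strongly-concave minimax problem, so for fixed $c$ the rate $N^{-1/4}$ follows from \cite{LJJ,YOLH}. It cannot be improved when $c$ is fixed \cite{ACDFSW}.

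These estimates alone say little about \eqref{relaxed}. The gradient of $\phi_c$ can vanish far from the feasible set. It also tends to zero as $c\to\infty$ at every feasible point, whatever the control. Karush--Kuhn--Tucker (KKT) points for a fixed positive relaxation of the constraint $P\le0$ are studied in \cite{Lu,AIT}. The latter paper uses exact gradients and a constraint qualification that extends to infeasible points.

\subsection{Methods for Regular Lower-Level Problems}

More is known when $e$ is strongly convex in $\theta_y$ and has a Lipschitz Hessian. Stochastic first-order methods find an $\eps$-stationary point of the reduced objective with $\widetilde O(\eps^{-7})$ samples \cite{KKWN23}. This was improved to $\widetilde O(\eps^{-6})$ \cite{CMZ,KKL}, also by single-loop methods \cite{SGHA,CYHY}. The exponent six was recently proved optimal \cite{GWY,ZW}, and higher-order smoothness lowers it \cite{WZ}. Extensions to nonconvex lower levels use error bounds or Polyak--\L ojasiewicz (PL) inequalities \cite{KKWN24,CXZ}. We know of no earlier bound with exponent six that is free of such conditions.

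\subsection{Methodology}

We use a relative stationarity test, which compares $\|\nabla\phi_c\|$ with the natural size of its two terms. To meet it, we make $1/c$ a state variable that follows the gap between $j$ and a slowly decreasing target. Target following goes back to Morrison \cite{Mor}. Cartis, Gould and Toint \cite{CGT} combined it with scaled KKT conditions for deterministic constrained problems. Here it is carried out with no function values, no constraint Jacobian, and one update of the proximal variable per iteration.

Gradients are estimated by implicit transport \cite{AMBML}, with normalized steps and clipping in the manner of Cutkosky and Mehta \cite{CM20,CM21}. The lower bound uses zero chains with random revelation \cite{CDHS,ACDFSW}. As in \cite{KKL}, a narrow range of the lower-level variable keeps the informative part of the gradient small. To obtain exponents above six, we nest one chain inside another.

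\subsection{Contributions}

Here and below, $\widetilde O$ hides logarithmic factors.
\begin{itemize}
\item We prove the rate $\widetilde O(N^{-2/7})$ for the measure $\|\nabla\phi_c\|$ of \cite{SZZZ}, at a penalty chosen by the algorithm, and the same rate for the violation $P$ (Corollary~\ref{cor}).
\item We meet the relative test, with high probability, using $\widetilde O(\eps^{-7})$ samples. A $\nu$-H\"older Hessian reduces this to $\widetilde O(\eps^{-5-2/(1+\nu)})$ (Theorem~\ref{upper}).
\item We show that these sample counts are optimal up to one logarithm (Theorem~\ref{lower}). The lower bound with exponent six at $\nu=1$ is known \cite{GWY,ZW}. The larger exponents for $\nu<1$ appear to be new.
\end{itemize}

\subsection{Organization}

Section~\ref{s:pre} states the assumptions and explains the stationarity test. Section~\ref{s:alg} describes the algorithm, and Section~\ref{s:conv} analyzes it. Section~\ref{s:low} proves the lower bound, and Section~\ref{s:end} discusses what remains open.

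\section{Preliminaries}\label{s:pre}

\subsection{Assumptions and the Moreau Envelope}

Let $\theta^\ini$ be the initial point. We assume the following throughout.
\begin{itemize}
\item[\bf(A1)] $\underline j:=\inf j>-\infty$, each $e(\cdot,\theta_u)$ is $\rho$-weakly convex, and $0<\gamma<1/\rho$.
\item[\bf(A2)] $\nabla j$ and $\nabla e$ are Lipschitz continuous with constants $L_j$ and $L_e$.
\item[\bf(A3)] An oracle call at $\theta$ draws a fresh sample and returns unbiased estimates $\widehat\nabla j(\theta)$ and $\widehat\nabla e(\theta)$, each with mean squared error at most $\sigma^2$.
\item[\bf(A4)] There is $\Delta<\infty$ such that $e(\theta^\ini)-e(\theta)\le\Delta$ and $j(\theta)-\underline j\le\Delta$ whenever $\theta_u=\theta_u^\ini$ and $e(\theta)\le e(\theta^\ini)$.
\end{itemize}
Conditions (A1)--(A3) follow from the hypotheses of \cite[Theorem 1]{SZZZ}. They allow \eqref{relaxed} to have no nearly feasible point, as $e=\theta_y\in\R$ shows, so a feasibility statement needs something more. Condition (A4) holds for \eqref{obstacle} with every architecture. Indeed, for fixed $\hat u$, Poincar\'e's inequality shows that the energy is bounded below and that its sublevel sets are bounded in $H_0^1(\Omega)$. The tracking functional is bounded on such sets.

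For $\nu\in(0,1]$ we also consider the optional condition
\begin{itemize}
\item[\bf(H$_\nu$)] $e\in C^2$ and $\|\nabla^2e(\theta)-\nabla^2e(\theta')\|\le L_\nu\|\theta-\theta'\|^\nu$ for all $\theta,\theta'$.
\end{itemize}
By convention, (H$_0$) is the empty condition and $L_0=L_e$.

Put $\mu=1/\gamma-\rho$, $\bar L=L_e+1/\gamma$ and $\kappa=\bar L/\mu$. The function minimized in \eqref{envelope} is $\mu$-strongly convex. Its $z$-gradient is $\bar L$-Lipschitz in $z$ and in $\theta$. Its minimizer $z^*(\theta)$ is therefore $\kappa$-Lipschitz, and
\begin{equation}\label{prox}
\theta_y-z^*(\theta)=\gamma\nabla_{\theta_y}e(z^*(\theta),\theta_u).
\end{equation}
Write $Q(\theta)=\|\theta_y-z^*(\theta)\|$. Comparing $z=\theta_y$ with $z=z^*(\theta)$ gives
\begin{equation}\label{PQ}
\frac\mu2Q^2\le P\le\frac{\bar L}2Q^2,\qquad \|\nabla_{\theta_y}e\|\le\bar LQ .
\end{equation}
By Danskin's formula and \eqref{prox},
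\begin{equation}\label{gradP}
\nabla P(\theta)=\nabla e(\theta)-\nabla e(z^*(\theta),\theta_u).
\end{equation}
In particular, $\nabla P$ is Lipschitz with constant $L_e(2+\kappa)$.

\subsection{Stationary Pairs}

By \eqref{gradP}, we always have $\|\nabla\phi_c\|\le\|\nabla j\|/c+L_eQ$. Information about optimality lies in the cancellation between the two terms of $\nabla\phi_c$. We therefore compare its norm with $1/c+Q$.

\begin{definition}\label{def}
A pair $(\theta,c)$ with $c>0$ is \emph{$(\delta,\eps)$-stationary} if
\[
Q(\theta)\le\delta\qquad\text{and}\qquad\|\nabla\phi_c(\theta)\|\le\eps\big(1/c+Q(\theta)\big).
\]
\end{definition}

With the multiplier $\lambda=c(\theta_y-z^*(\theta))$, the second inequality reads
\begin{equation}\label{scaled}
\|\nabla j(\theta)+c\nabla P(\theta)\|\le\eps(1+\|\lambda\|).
\end{equation}
This is a finite-difference form of the scaled KKT test of \cite{CGT}. The next result relates it to the usual optimality conditions. We write $\partial^2e$ for Clarke's generalized Jacobian of $\nabla e$.

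\begin{proposition}\label{meaning}
\begin{itemize}
\item[(i)] Let $\theta^*$ be a limit of points from $(\delta_i,\eps_i)$-stationary pairs, where $\delta_i,\eps_i\to0$. Then $\theta^*$ is a Fritz John point of \eqref{relaxed}: it is feasible, and
\[
\lambda_0^*\nabla j(\theta^*)+H(\lambda^*,0)=0
\]
for some $H\in\partial^2e(\theta^*)$, $\lambda_0^*\ge0$ and $\lambda^*$ with $\lambda_0^*+\|\lambda^*\|=1$.
\item[(ii)] Under {\rm(H$_1$)}, a $(\delta,\eps)$-stationary pair satisfies $\|\nabla_{\theta_y}e(\theta)\|\le\bar L\delta$ and
\[
\|\nabla j(\theta)+\nabla^2e(\theta)(\lambda,0)\|\le(\eps+L_1\delta)(1+\|\lambda\|).
\]
\item[(iii)] In (ii), suppose also that $\|\nabla j(\theta)\|\le G$, and that $e(\cdot,\theta_u)$ attains its minimum $e^*$ and satisfies $\|\nabla_{\theta_y}e\|^2\ge2m(e-e^*)$ with $m>0$. Then $\|\lambda\|\le1+4G/m$ for sufficiently small $\delta,\eps$, so the KKT residual in (ii) is $O(\eps+\delta)$. If $e$ is $m$-strongly convex in $\theta_y$, the gradient of the reduced objective at $\theta_u$ is $O(\eps+\delta)$ as well.
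\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{gradP} and the mean value theorem \cite[Proposition 2.6.5]{Cla}, $c\nabla P(\theta)=H(\lambda,0)$, where $H$ is in the convex hull of the values of $\partial^2e$ on the segment from $(z^*,\theta_u)$ to $\theta$. This segment has length at most $\delta$. Together with \eqref{PQ} and \eqref{scaled}, this proves (ii). For (i), divide \eqref{scaled} by $1+\|\lambda\|$ and pass to a subsequence. The map $\partial^2e$ is upper semicontinuous with compact convex values \cite[Proposition 2.6.2]{Cla}, so the limiting matrix belongs to $\partial^2e(\theta^*)$.

For (iii), put $v=\theta_y-z^*$. The PL inequality implies that the distance to the set of minimizers is at most $\|\nabla_{\theta_y}e\|/m$ \cite{KNS}. By \eqref{prox}, some minimizer $\bar y$ satisfies $\|z^*-\bar y\|\le\|v\|/(\gamma m)$. Let $\bar H$ be the Hessian of $e(\cdot,\theta_u)$ at $\bar y$. Expanding the PL inequality along its eigenvectors shows that its nonzero eigenvalues are at least $m$. Taylor's formula, \eqref{prox} and \eqref{gradP} give
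\[
v=\gamma\bar H(z^*-\bar y)+O(\|v\|^2),\qquad \nabla_{\theta_y}P=\bar Hv+O(\|v\|^2).
\]
Thus $v$ is within $O(\|v\|^2)$ of the range of $\bar H$, and $\|\nabla P\|\ge m\|v\|/2$ for small $\delta$. Now \eqref{scaled} gives $m\|\lambda\|/2\le G+\eps(1+\|\lambda\|)$, which is the stated bound when $\eps\le m/4$.

Since $\|\theta_y-\bar y\|=O(\delta)$, the residual $(R_y,R_u)=\nabla j+\nabla^2e\,(\lambda,0)$ is also $O(\eps+\delta)$ at $(\bar y,\theta_u)$. In the strongly convex case, the reduced gradient equals $R_u-\nabla^2_{\theta_u\theta_y}e\,\bar H^{-1}R_y$ at that point.
\end{proof}

\section{The Feedback-Penalty Method}\label{s:alg}

Some change to S2-FOBA is necessary. Let $j=0$, let $e$ be the Huber function of $\theta_y\in\R$, and use exact gradients. If $\theta_y$ and $z=z^*(\theta)$ start on the same linear piece, S2-FOBA never moves, although (A1)--(A4) hold and $P>0$.

\subsection{Choice of the Penalty}

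For a target value $t$, the gradient of $\frac12(j-t)^2+P$ is $w\nabla j+\nabla P$, where $w=j-t$. For $w>0$ this is $\nabla\phi_{1/w}$. We store $w$ and update it by the estimated change in $j$ plus a small positive drift. The target $t=j-w$ then falls steadily, while $\frac12w^2+P$ stays of order at most $\delta^2$. A first stage on the lower-level problem supplies a starting point with this property.

\subsection{Gradient Tracking}

Let $0<\eps\le\delta\le1$, let $\zeta\in(0,1)$ be a failure probability, and put
\[
r_\nu=\min\{\eps,(\delta\eps)^{1/(1+\nu)}\},\qquad
\mathcal C_\nu(\delta,\eps)=\frac1{\delta^2\eps^3r_\nu}.
\]
For a small constant $\omega>0$, the parameters of the method are
\begin{equation}\label{param}
\begin{gathered}
B=2\sqrt{1+\bar L},\qquad a=\delta\min\{1,\sqrt\mu/B\},\qquad \tau=\omega\delta\eps,\qquad r=\omega r_\nu,\\
\Lambda=\frac1\omega\log\frac2{\eps\zeta},\qquad \beta=\frac{\tau^2}\Lambda,\qquad
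\eta=\frac{\beta r}2,\qquad \alpha=\frac\eta{8\kappa^2},\qquad K=\Big\lceil\frac1{\omega\eps\eta}\Big\rceil .
\end{gathered}
\end{equation}

A \emph{tracker} for $F\in\{j,e\}$ is an estimate $h$ of $\nabla F$ at a moving point $\xi$. It is initialized by a geometric median of sample means. With $O(\Lambda(1+\sigma^2/\tau^2))$ calls, the initial error is at most $\tau$ with probability at least $1-\exp(-\Lambda)$ \cite{Min}. When the point moves from $\xi$ to $\xi^+$, possibly equal to $\xi$, one call gives the update
\begin{equation}\label{track}
h^+=h+\beta\,\operatorname{clip}\Big(\widehat\nabla F\big(\xi+(\xi^+-\xi)/\beta\big)-h\Big),\qquad
\operatorname{clip}(X)=\frac X{\max\{1,\tau\|X\|\}} .
\end{equation}

\subsection{The Algorithm}

Algorithm~\ref{alg} uses trackers $h_j$, $h_e$ and $h_z$ for $\nabla j(\theta)$, $\nabla e(\theta)$ and $\nabla e(z,\theta_u)$. We write $[h]_y$ for the $\theta_y$-block of $h$, and $\operatorname{dir}(v)=v/\|v\|$ with $\operatorname{dir}(0)=0$. Each iteration makes at most three oracle calls and has no inner loop. If $K$ iterations in total are completed without a return, the output is $(\theta^\ini,1/\tau)$.

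\begin{algorithm}[ht]
\caption{The feedback-penalty method for problem \eqref{relaxed}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Stage 1.} Set $z=\theta_y^\ini$ and initialize $h_z$ at $\theta^\ini$.
\While{$\|[h_z]_y\|>a/\gamma$}
\State Set $z\leftarrow z-\eta\operatorname{dir}([h_z]_y)$ and update $h_z$ by \eqref{track}.
\EndWhile
\State \textbf{Stage 2.} Set $z^0=z$, $h_z^0=h_z$, $\theta^0=(z+\gamma[h_z]_y,\theta_u^\ini)$ and $w_0=0$. Initialize $h_j^0,h_e^0$ at $\theta^0$.
\For{$k=0,1,\dots$}
\State $d^k=w_kh_j^k+h_e^k-h_z^k$.
\If{$\|d^k\|>a\eps/8$}
\State $\theta^{k+1}=\theta^k-\alpha\operatorname{dir}(d^k)$.
\ElsIf{$w_k+\|\theta_y^k-z^k\|<a$}
\State $\theta^{k+1}=\theta^k$.
\Else
\State \Return $\hat\theta=\theta^k$ and $\hat c=1/(\min\{w_k,Ba\}+\tau)$.
\EndIf
\State $z^{k+1}=z^k-\eta\operatorname{dir}\big([h_z^k]_y+(z^k-\theta_y^k)/\gamma\big)$.
\State $w_{k+1}=\max\big\{0,\ w_k+\langle h_j^k,\theta^{k+1}-\theta^k\rangle+\alpha\eps/(16B)\big\}$.
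\State Update the three trackers by \eqref{track}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis for Algorithm~\ref{alg}}\label{s:conv}

\subsection{Main Results}

\begin{theorem}\label{upper}
Assume {\rm(A1)--(A4)} and {\rm(H$_\nu$)} for some $\nu\in[0,1]$. There are constants $\omega,\bar C>0$, depending only on $\gamma,\rho,L_j,L_e,L_\nu,\sigma,\Delta$, with the following property. For all $0<\eps\le\delta\le1$ and $\zeta\in(0,1)$, Algorithm~\ref{alg} makes at most
\[
\bar C\,\mathcal C_\nu(\delta,\eps)\log\frac2{\eps\zeta}
\]
oracle calls. With probability at least $1-\zeta$, its output is $(\delta,\eps)$-stationary and satisfies
\begin{equation}\label{extra}
\|\nabla\phi_{\hat c}(\hat\theta)\|\le\delta\eps,\qquad P(\hat\theta)\le\frac{\bar L}2\delta^2,\qquad
\frac\delta{\bar C}\le\frac1{\hat c}+Q(\hat\theta)\le\bar C\delta,\qquad \|\nabla j(\hat\theta)\|\le\bar C .
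\end{equation}
\end{theorem}

The main cases are
\[
\mathcal C_0(\delta,\eps)=\delta^{-3}\eps^{-4},\qquad \mathcal C_\nu(\eps,\eps)=\eps^{-5-2/(1+\nu)} .
\]
For comparison, descent with a fixed penalty needs $c$ of order $\delta^{-2}$ to guarantee $Q\le\delta$. Even from a feasible start, the usual bound of order $\phi_c(\theta^0)(c/\eps)^4$ for reaching $\|\nabla\phi_c\|\le\eps/c$ then gives $\delta^{-6}\eps^{-4}$. For $\nu=1$, Proposition~\ref{meaning}(iii) shows that Theorem~\ref{upper} recovers the known $\widetilde O(\eps^{-6})$ bound for strongly convex lower levels.

The following consequence is in the form used in \cite{SZZZ}.

\begin{corollary}\label{cor}
Under {\rm(A1)--(A4)}, for every sufficiently large $N$ the tolerances can be chosen so that Algorithm~\ref{alg} makes at most $N$ calls and
\[
\E\Big[\|\nabla\phi_{\hat c}(\hat\theta)\|+e(\hat\theta)-e_\gamma(\hat\theta)\Big]=O\Big(\Big(\frac{\log N}N\Big)^{2/7}\Big).
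\]
Under {\rm(H$_\nu$)} the exponent becomes $2(1+\nu)/(7+5\nu)$, which is $1/3$ for $\nu=1$.
\end{corollary}

This is consistent with the $N^{-1/4}$ barrier for a fixed penalty, because $\hat c$ grows with $N$.

\subsection{Some Useful Lemmas}

In this section, $C$ and $C_1$ denote constants that depend only on the quantities listed in Theorem~\ref{upper}, and not on $\omega$. We impose finitely many smallness conditions on $\omega$. Note that $\alpha\le\eta\le\tau\le C\omega a\eps$.

We use the following form of Pinelis's inequality \cite[Theorem 3.4]{Pin}. Suppose that a Euclidean martingale starts at zero, that its increments have norm at most $R$, and that their conditional second moments sum to at most $W$. Then its final value $S$ satisfies
\begin{equation}\label{pinelis}
\mathbb P(\|S\|\ge t)\le2\exp\Big(-\frac{t^2}{2W+2Rt/3}\Big).
\end{equation}

\begin{lemma}\label{l:track}
If $\omega$ is small, then with probability at least $1-\zeta$ the following bounds hold at every iteration, for every tracker that has been initialized:
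\begin{equation}\label{good}
\|h_j-\nabla j(\theta)\|\le C_1\omega\eps,\qquad \|h_e-\nabla e(\theta)\|\le C_1\tau,\qquad \|h_z-\nabla e(z,\theta_u)\|\le C_1\tau .
\end{equation}
\end{lemma}

\begin{proof}
Fix a tracker and condition on the history before its initialization. Let $\xi^0,\xi^1,\dots$ be its points, kept constant after termination. They satisfy $\|\xi^k-\xi^{k-1}\|\le\eta+\alpha\le\beta r$. The query point $\tilde\xi^k$ in \eqref{track} is within distance $r$ of both $\xi^{k-1}$ and $\xi^k$, and $\xi^k=(1-\beta)\xi^{k-1}+\beta\tilde\xi^k$. Put
\[
D_k=(1-\beta)\nabla F(\xi^{k-1})+\beta\nabla F(\tilde\xi^k)-\nabla F(\xi^k).
\]
Then $\|D_k\|\le\beta b_F$, where $b_j=2L_jr$ and $b_e=2L_\nu r^{1+\nu}$. For $F=j$, and for $\nu=0$, this follows from (A2). For $F=e$ and $\nu>0$, expand both gradients at $\xi^k$ and observe that the linear terms cancel.

Let $X_k=\widehat\nabla F(\tilde\xi^k)-h^{k-1}$, $Y_k=\operatorname{clip}(X_k)$ and $\mathcal E_k=h^k-\nabla F(\xi^k)$. Write $\E_k$ for expectation given the history before this call. Then
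\begin{equation}\label{errrec}
\mathcal E_k=(1-\beta)\mathcal E_{k-1}+\beta(Y_k-\E_kY_k)+\beta\,\E_k(Y_k-X_k)+D_k .
\end{equation}
If $\|\mathcal E_{k-1}\|\le1$, then $\E_k\|X_k\|^2\le\bar\sigma^2:=\sigma^2+(1+L_j+L_e)^2$. Since $\|Y_k-X_k\|\le\tau\|X_k\|^2$, we then also have $\|\E_k(Y_k-X_k)\|\le\bar\sigma^2\tau$.

For each fixed $k\le K$, apply \eqref{pinelis} to
\[
S_k=\sum_{i\le k}\beta(1-\beta)^{k-i}(Y_i-\E_iY_i)\,\mathbf 1_{\{\|\mathcal E_{i-1}\|\le1\}},
\]
with $R=2\beta/\tau$ and $W=\beta\bar\sigma^2$. This gives $\mathbb P(\|S_k\|\ge3\bar\sigma\tau)\le2\exp(-\Lambda)$. Exclude these $K$ events and the event $\|\mathcal E_0\|>\tau$. Take $\omega$ so small that $5\bar\sigma^2\tau+b_F\le1$. Unrolling \eqref{errrec} then shows, by induction on $k$, that
\[
\|\mathcal E_k\|\le\tau+3\bar\sigma\tau+\bar\sigma^2\tau+b_F\le5\bar\sigma^2\tau+b_F .
\]
Since $r\le\omega\eps$ and $r^{1+\nu}\le\tau$, the bounds \eqref{good} follow.

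Finally, $K\le3\omega^{-4}\Lambda\,\mathcal C_\nu(\delta,\eps)\le3\omega^{-4}\Lambda\eps^{-7}$. The total failure probability for the three trackers is at most $3(2K+1)\exp(-\Lambda)\le C\Lambda^5\eps^{-7}\exp(-\Lambda)$. This is at most $\zeta$ for small $\omega$.
\end{proof}

From now on we work on the event \eqref{good}, and the arguments are deterministic.

\begin{lemma}\label{l:start}
Stage 1 ends within $C/(\eps\eta)$ iterations, and
\[
\|z^0-z^*(\theta^0)\|\le C_1\tau/\mu,\qquad Q(\theta^0)\le2a,\qquad j(\theta^0)-\underline j\le C .
\]
\end{lemma}

\begin{proof}
Each iteration changes $e(z,\theta_u^\ini)$ by at most
\[
-\eta a/\gamma+C_1\eta\tau+L_e\eta^2/2\le-\eta a/(2\gamma).
\]
By (A4), there are at most $2\gamma\Delta/(a\eta)\le C/(\eps\eta)$ iterations, and $j(z^0,\theta_u^\ini)-\underline j\le\Delta$.

At $\theta^0$, the function minimized in \eqref{envelope} has gradient $\nabla_{\theta_y}e(z^0,\theta_u^\ini)-[h_z^0]_y$ at $z^0$. Strong convexity gives the first bound. The second follows from $\|\theta_y^0-z^0\|\le a$. The third follows from the same inequality, (A2), and the standard estimate
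\begin{equation}\label{selfbound}
\|\nabla j\|^2\le2L_j(j-\underline j).\qedhere
\end{equation}
\end{proof}

The next lemma shows that one normalized step per iteration keeps $z^k$ close to the proximal point.

\begin{lemma}\label{l:prox}
Throughout Stage 2, $\|z^k-z^*(\theta^k)\|\le C\tau$ and $\|h_e^k-h_z^k-\nabla P(\theta^k)\|\le C\tau$.
\end{lemma}

\begin{proof}
Put $Z_k=\|z^k-z^*(\theta^k)\|$, $\bar Z=(2C_1/\mu+4\kappa)\tau$ and $g=[h_z^k]_y+(z^k-\theta_y^k)/\gamma$. Suppose that $Z_k\ge\bar Z$. Then
\[
\langle g,z^k-z^*(\theta^k)\rangle\ge\mu Z_k^2-C_1\tau Z_k\ge\frac\mu2Z_k^2,\qquad
\|g\|\le2\bar LZ_k,\qquad \eta\le\frac{Z_k}{4\kappa}.
\]
Consequently
\[
\|z^{k+1}-z^*(\theta^k)\|^2\le Z_k^2-\frac{\eta Z_k}{2\kappa}+\eta^2\le\Big(Z_k-\frac\eta{8\kappa}\Big)^2 .
\]
The proximal point moves by at most $\kappa\alpha=\eta/(8\kappa)$, so $Z_{k+1}\le Z_k$. If instead $Z_k<\bar Z$, then $Z_{k+1}\le\bar Z+2\eta$. Since $Z_0\le\bar Z$, we obtain $Z_k\le\bar Z+2\eta$ for all $k$. The second claim follows from \eqref{gradP}, (A2) and \eqref{good}.
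\end{proof}

We now control the merit function and the target,
\[
V_k=\frac12w_k^2+P(\theta^k),\qquad t_k=j(\theta^k)-w_k .
\]

\begin{lemma}\label{l:merit}
Throughout Stage 2, $V_k\le B^2a^2/2$ and $\|\nabla j(\theta^k)\|\le C$. Every completed iteration satisfies $t_{k+1}\le t_k-\alpha\eps/(32B)$.
\end{lemma}

\begin{proof}
We show by induction that $V_k\le B^2a^2/2$ and $t_k\le t_0$. For $k=0$, Lemma~\ref{l:start} and \eqref{PQ} give $V_0\le2\bar La^2\le B^2a^2/2$.

Assume both bounds at $k$. Then $w_k\le Ba$, so $j(\theta^k)=t_k+w_k\le j(\theta^0)+B$. By Lemma~\ref{l:start}, \eqref{selfbound} and \eqref{good}, the norms of $\nabla j(\theta^k)$ and $h_j^k$ are at most $C$, with $C$ independent of $k$.

Suppose that iteration $k$ is completed, and let $v=\theta^{k+1}-\theta^k$. Taking the maximum with zero can only increase $w_{k+1}$. Hence
\[
t_{k+1}-t_k\le\langle\nabla j(\theta^k)-h_j^k,v\rangle+\frac{L_j}2\alpha^2-\frac{\alpha\eps}{16B}
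\le C\omega\alpha\eps-\frac{\alpha\eps}{16B}\le-\frac{\alpha\eps}{32B}.
\]

It remains to bound $V_{k+1}$. First let $\|d^k\|>a\eps/8$. Taking the maximum with zero cannot increase a square. The Lipschitz continuity of $\nabla P$ and Lemma~\ref{l:prox} therefore give
\begin{align*}
V_{k+1}-V_k&\le\langle w_kh_j^k+\nabla P(\theta^k),v\rangle+\frac{w_k\alpha\eps}{16B}+C\alpha^2\\
&\le\alpha\Big(-\|d^k\|+\frac{a\eps}{16}+C\tau\Big)\le0 .
\end{align*}
Otherwise $v=0$ and $w_k+\|\theta_y^k-z^k\|<a$. Then $w_{k+1}\le2a$, and $Q(\theta^{k+1})\le2a$ by Lemma~\ref{l:prox}. Thus $V_{k+1}\le2(1+\bar L)a^2=B^2a^2/2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{upper} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{upper}]
The algorithm always makes at most $3K+O(\Lambda\tau^{-2})$ calls. Once $\omega$ is fixed, this is the stated bound.

Assume \eqref{good}. By Lemmas~\ref{l:start} and \ref{l:merit}, $t_0\le\underline j+C$ and $t_k\ge\underline j-B$. Stage 2 therefore completes at most $C/(\alpha\eps)\le C/(\eta\eps)$ iterations. For small $\omega$, the two stages together take fewer than $K$ iterations, so the algorithm reaches its return statement at some index $k$.

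At this index, Lemma~\ref{l:merit} and \eqref{PQ} give $w_k\le Ba$ and $Q(\hat\theta)\le Ba/\sqrt\mu\le\delta$. In particular, $1/\hat c=w_k+\tau$. Since both tests in the loop have failed, Lemma~\ref{l:prox} and \eqref{good} give
\[
\|\nabla\phi_{\hat c}(\hat\theta)\|\le\|d^k\|+C_1\omega\eps w_k+\tau\|\nabla j(\hat\theta)\|+C\tau\le\frac{a\eps}4,
\qquad
\frac1{\hat c}+Q(\hat\theta)\ge a-C\tau\ge\frac a2 .
\]
Hence the pair is $(\delta,\eps)$-stationary. The same inequalities, with \eqref{PQ} and Lemma~\ref{l:merit}, give \eqref{extra}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\delta=\eps<1$ and $\zeta=\eps^4$. When \eqref{extra} holds, the quantity inside the expectation is $O(\eps^2)$.

In every outcome, $1/\hat c\le B+1$ and $\|\hat\theta-\theta^\ini\|\le K\eta+a=O(1/\eps)$. By (A4), \eqref{PQ} and \eqref{selfbound}, both $Q$ and $\|\nabla j\|$ are at most $C$ at $\theta^\ini$. Since they are Lipschitz, the quantity is always $O(\eps^{-2})$. Its expectation is therefore $O(\eps^2)$. Now choose $\eps$ to be a sufficiently large constant multiple of $(\log N/N)^{(1+\nu)/(7+5\nu)}$.
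\end{proof}

\section{Optimality of the Sample Complexity}\label{s:low}

\subsection{Main Result}

We allow any randomized algorithm that chooses its query points adaptively and then outputs a pair $(\theta,c)$.

\begin{theorem}\label{lower}
Fix $\nu\in[0,1]$, $\rho>0$ and $\gamma\in(0,1/\rho)$. There are $\delta_0,c_*,C_*>0$, depending only on $\gamma$ and $\rho$, such that the following holds for $0<\eps\le\delta\le\delta_0$. There is a finite family of problems of a common dimension that satisfy {\rm(A1)--(A4)} and {\rm(H$_\nu$)}, with $\theta^\ini=0$ and $L_j,L_e,L_\nu,\sigma,\Delta\le C_*$. For every algorithm making at most $c_*\mathcal C_\nu(\delta,\eps)$ calls, there is a member of the family on which its output is $(\delta,\eps)$-stationary with probability at most $1/2$.

In each member, $\theta_y$ is scalar, $e$ is jointly $\rho$-weakly convex and $\frac12$-strongly convex in $\theta_y$, and the oracle for $\nabla j$ is exact.
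\end{theorem}

The construction has an outer chain with about $\eps^{-2}$ links. Each outer link is hidden until about $\eps/r_\nu$ links of its own inner chain have been found. Finding one inner link takes about $(\delta\eps)^{-2}$ calls. The smooth function $j$ stores the accumulated decrease, so only one inner chain has to be active in $e$ at any point.

\subsection{Some Useful Lemmas}

In this section, $C$ denotes an absolute constant, and derivatives are measured in operator norm. Fix two smooth functions on $\R$. The function $\varphi$ is nonincreasing, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. The function $\psi$ satisfies $\psi(t)=3+t$ on $[-2,2]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[-3,3]$. Thus $0\le\psi\le6$.

Let $p=(p_1,\dots,p_n)$ be a list of unit vectors in $\R^D$. For $v\in(\R^D)^n$, define $\chi_0=1$ and
\begin{gather*}
\chi_i=\varphi(\|v_i-p_i\|),\qquad \tilde\chi_i=\varphi(\|v_i-p_i\|/2),\qquad \psi_i=\psi(\langle p_i,v_i\rangle),\\
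g_i=\chi_{i-1}\,\varphi\Big(\sum_{k\ge i}\tilde\chi_k\Big),\qquad
M=\frac12\|v\|^2-\sum_{i=1}^n\chi_{i-1}\psi_i .
\end{gather*}

\begin{lemma}\label{l:chain}
\begin{itemize}
\item[(a)] The sums $\sum_i\chi_{i-1}$ and $\sum_i\chi_{i-1}\psi_i$ have gradients bounded by $C\sqrt n$, and second and third derivatives bounded by $C$.
\item[(b)] The $g_i$ have pairwise disjoint supports, and their derivatives up to order three are bounded by $C$.
\item[(c)] Suppose that $\|v_i-p_i\|>1/8$, $t\in[15/16,1]$ and $t'\ge0$, with $t'=0$ if $\|v_i-p_i\|>1/2$. Then
\[
\big\|v_i-t\psi'(\langle p_i,v_i\rangle)p_i+t'(v_i-p_i)\big\|\ge1/16 .
\]
\item[(d)] $M\ge\frac12\|v\|^2-6n$. If $M>-2n$, then $\|\nabla M\|\ge1/16$. There is an absolute constant $M_0>0$ such that $M\ge M_0n$ implies $\|v\|\ge1$ and $\langle\nabla M,v\rangle\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each summand has bounded derivatives up to order three and depends on at most two blocks. Each block occurs in at most two summands.

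(b) Let $i<k$. On the support of $g_k$ we have $\tilde\chi_{k-1}=1$. On the support of $g_i$, the sum $S=\sum_{l\ge i}\tilde\chi_l$ is at most $1/4$. So the supports are disjoint. Each $\tilde\chi_l$ is nonnegative with bounded Hessian, whence $\|\nabla\tilde\chi_l\|^2\le C\tilde\chi_l$. These gradients lie in different blocks, so $\|\nabla S\|^2\le CS\le C$ on the support of $g_i$. The higher derivatives of $S$ are bounded as in (a), and the chain rule applies.

(c) If $|\langle p_i,v_i\rangle|\le2$, the vector is $(1+t')(v_i-p_i)+(1-t)p_i$, and its norm is at least $1/8-1/16$. Otherwise $t'=0$ and $\|v_i\|>2$, so its norm is at least $1$.

(d) The first bound is immediate. If $\|v_i-p_i\|\le1/8$ for all $i$, then $M\le n(81/128-31/8)<-2n$. Otherwise take the first $i$ with $\|v_i-p_i\|>1/8$. Then $\chi_{i-1}=1$, and $\nabla_{v_i}M$ has the form in (c) with $t=1$, since $\varphi'\le0$ and $\psi\ge0$. The last claim follows from $M\le\|v\|^2/2$ and $\langle\nabla M,v\rangle\ge\|v\|^2-C\sqrt n\|v\|$.
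\end{proof}

We now nest the chains. Take an outer list $q=(q_1,\dots,q_T)$ and inner lists $p^1,\dots,p^T$ of length $n$. The functions $\chi_m(\xi)$, $\tilde\chi_m(\xi)$, $\psi_m(\xi)$ and $g_m(\xi)$ of $\xi\in(\R^D)^T$ are those of the outer list. We write $M_m(v)$ for the function $M$ of the list $p^m$. All inner chains share the variable $v$.

Fix smooth nondecreasing functions $\Sigma$ and $\Gamma$. We require that $\Sigma(t)=t+6$ on $[-6,M_0]$ and that $\Sigma$ is constant on $[M_0+1,\infty)$. We require that $\Gamma=0$ on $(-\infty,-2]$ and $\Gamma=1$ on $[-1,\infty)$. Put
\[
E_m=\Sigma(M_m/n)+\Gamma(M_m/n)\,\psi_m(\xi),\qquad
R=\frac{\sqrt{1+\|v\|^2}}{512\,n},\qquad \bar R=\frac{\sqrt{n^2+\|v\|^2}}{512\,n}.
\]
Then $0\le E_m\le\bar E$ for an absolute constant $\bar E$. Define
\begin{align*}
\mathcal J(\xi,v)&=\frac12\|\xi\|^2-\sum_{m=1}^T\chi_{m-1}(\bar E+\psi_m)+\sum_{m=1}^Tg_m\psi_m+\bar R,\\
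\mathcal A(\xi,v)&=\sum_{m=1}^Tg_m(E_m-\psi_m)+R-\bar R .
\end{align*}

\begin{lemma}\label{l:large}
Let $W=\mathcal J+\mathcal A$. If $\|\xi_T-q_T\|>1/8$, then $\|(\nabla_\xi W,n\nabla_vW)\|\ge2^{-10}$.
\end{lemma}

\begin{proof}
We have
\[
W=\frac12\|\xi\|^2-\sum_m\chi_{m-1}(\bar E+\psi_m)+\sum_mg_mE_m+R .
\]
Let $m$ be the first index with $\|\xi_m-q_m\|>1/8$. Then $\chi_{m-1}=1$.

Suppose first that $g_m\Gamma(M_m/n)\le1/16$. Apart from the quadratic term, $W$ depends on $\xi_m$ only through $\psi_m$, $\chi_m$ and $\tilde\chi_m$. Its partial derivative in $\psi_m$ is $-t$, where $t=1-g_m\Gamma(M_m/n)\in[15/16,1]$. Its partial derivative in $\chi_m$ is nonpositive because every $E_k\le\bar E$. Its partial derivative in $\tilde\chi_m$ is nonpositive because every $E_k\ge0$ and $\varphi'\le0$. Both cutoffs are nonincreasing in $\|\xi_m-q_m\|$. Lemma~\ref{l:chain}(c) therefore gives $\|\nabla_{\xi_m}W\|\ge1/16$.

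In the other case, $g_m>1/16$ and $M_m>-2n$. All other $g_k$ vanish, so
\[
n\nabla_vW=\vartheta\nabla M_m+\frac v{512\sqrt{1+\|v\|^2}},\qquad
\vartheta=g_m\big(\Sigma'(M_m/n)+\Gamma'(M_m/n)\psi_m\big)\ge0 .
\]
If $M_m\le M_0n$, then $\vartheta\ge1/16$. By Lemma~\ref{l:chain}(d), the norm of this vector is at least $1/256-1/512$. If $M_m>M_0n$, the same lemma shows that its component along $v$ is at least $1/(512\sqrt2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}
\emph{Step 1: the problems.} For a small constant $c_0\in(0,1]$, put
\[
s=2^{13}\eps,\qquad b=(2^{13}+2/\gamma)\delta,\qquad T=\lceil s^{-2}\rceil,\qquad
n'=\lceil c_0\eps/r_\nu\rceil,\qquad n=6n' .
\]
Then $s\le b$. Since $\delta\eps\le r_\nu\le\eps$, we have $n/s\le1/r_\nu$ and $bn\le6(2^{13}+2/\gamma)(\delta_0+c_0)$. Thus $bn$ can be made as small as we wish by the choice of $c_0$ and $\delta_0$.

Write $\theta_y=y\in\R$ and $\theta_u=u=(s\xi,sv/n)$. Let $J(u)=s^2\mathcal J(\xi,v)$ and $A(u)=s^2\mathcal A(\xi,v)$, and define
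\[
j(y,u)=\psi(y)+J(u),\qquad e(y,u)=\frac12y^2-b\big(\psi(y/b)-3\big)A(u).
\]
The family consists of all choices of the vectors $q_m,p_i^m$ among the standard basis vectors of $\R^D$. We fix $D$ in Step 5.

\emph{Step 2: regularity.} Let $F\in\{\Sigma,\Gamma\}$. The function $F(M_m/n)$ is locally constant unless $\|v\|\le C\sqrt n$. By Lemma~\ref{l:chain}(a), its first derivative is at most $C/\sqrt n$, and its second and third derivatives are at most $C/n$. The function $R-\bar R$ is bounded, and its first three derivatives are at most $C/n$. Lemma~\ref{l:chain}(b) and the change of variables now give
\begin{equation}\label{Abounds}
|A|\le Cs^2,\qquad\|\nabla A\|\le Cs\sqrt n,\qquad\|\nabla^2A\|\le Cn,\qquad\|\nabla^3A\|\le Cn^2/s .
\end{equation}
Since $s\le b$, the function $e-y^2/2$ has second derivative at most $Cbn$ and third derivative at most $Cbn^2/s$. Choose $c_0$ and $\delta_0$ so that the first of these bounds is at most $\min\{\rho,1/2\}$, and so that
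\begin{equation}\label{small}
b\le1,\qquad |A|\le b,\qquad \|\nabla A\|\le1 .
\end{equation}
This proves the convexity claims and gives $L_e\le3/2$. For $\nu>0$, interpolation between the two derivative bounds gives
\[
L_\nu\le C(bn)^{1-\nu}(bn^2/s)^\nu=Cbs(n/s)^{1+\nu}.
\]
If $r_\nu=(\delta\eps)^{1/(1+\nu)}$, the right side is at most $Cbs/(\delta\eps)$, a constant depending only on $\gamma$. This covers $\delta=\eps$, and more generally the range $\delta\le\eps^\nu$. We assume $\delta\le\eps^\nu$ until Step 6. For $\nu=0$ this is no restriction.

By Lemma~\ref{l:chain}(a) and (b), and since $\bar R=\frac1{512}\sqrt{1+\|v/n\|^2}$, we have $L_j\le C$. Also $J(0)-\inf J\le Cs^2T\le C$. The function $j(\cdot,0)$ varies by at most $6$, and $e(0)-\inf e(\cdot,0)\le3$. Hence (A4) holds with $\Delta\le C$.

\emph{Step 3: stationary pairs lie at the end of the outer chain.} For $|y|\le2b$ we have $e=y^2/2-yA$, so the lower-level minimizer is $A(u)$. Let $(\theta,c)$ be $(\delta,\eps)$-stationary. By \eqref{prox} and strong convexity, $|z^*-A|\le2\delta/\gamma$. Hence both $y$ and $z^*$ lie in $[-2b,2b]$, and \eqref{scaled} becomes
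\[
\|(1+\lambda,\ \nabla J-\lambda\nabla A)\|\le\eps(1+|\lambda|).
\]
The first component forces $|\lambda|\le2$, so both components have norm at most $3\eps$. By \eqref{small},
\[
s\,\|(\nabla_\xi W,n\nabla_vW)\|=\|\nabla J+\nabla A\|\le6\eps<2^{-10}s .
\]
Lemma~\ref{l:large} gives $\|\xi_T-q_T\|\le1/8$.

\emph{Step 4: the oracle.} For each query we define a function $\tilde e$. Suppose that $g_m(\xi)>0$ for some $m$, which is then unique. Let $\iota\in\{1,\dots,n+1\}$ be the smallest index such that $\|v_k-p_k^m\|>1/2$ for all $k\ge\iota$. If $\iota\le n$, obtain $\tilde e$ from $e$ by deleting the $\iota$th term of the sum in $M_m$. In all other cases let $\tilde e=e$. The oracle draws a Bernoulli variable $X$ with mean $\varrho=(bs)^2$, and returns $\nabla j$ and
\[
\widehat\nabla e=\nabla\tilde e+\frac X\varrho(\nabla e-\nabla\tilde e).
\]
This estimate is unbiased. The deletion changes $M_m$ and $\nabla M_m$ by at most $C$. For $F\in\{\Sigma,\Gamma\}$, it therefore changes $F(M_m/n)$ and its gradient by at most $C/n$. Here we use again that only $\|v\|\le C\sqrt n$ matters. So $A$ changes by at most $Cs^2$, and $\nabla A$ by at most $Cs$. Thus $\|\nabla e-\nabla\tilde e\|\le Cbs$, and (A3) holds with $\sigma\le C$.

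\emph{Step 5: the information bound.} Let $N=\lfloor Tn'/(4\varrho)\rfloor$ and $D=4(N+1)T(n+1)$. Draw all the vectors $q_m,p_i^m$ independently and uniformly from the standard basis. Consider an algorithm with at most $N$ calls, and treat its output as one further query.

Suppose that the Bernoulli variables drawn so far contain $(m-1)n'+i-1$ successes, where $1\le m\le T$ and $1\le i\le n'$. Call the following vectors \emph{revealed}: $q_k$ and the whole list $p^k$ for $k<m$, and $p_1^m,\dots,p_{i-1}^m$. After $Tn'$ successes, all vectors are revealed. Call a query \emph{lucky} if $\|\xi_k-q_k\|\le1/2$ for an unrevealed $q_k$, or $\|v_l-p_l^k\|\le1/2$ for an unrevealed $p_l^k$.

We claim that the answer to a query that is not lucky is determined by the query, by $X$, and by the vectors revealed once $X$ has been drawn. Near such a query, the cutoffs of all unrevealed vectors vanish. Therefore the outer terms with index greater than $m$ vanish, those with index less than $m$ involve only revealed vectors, and $g_m=\chi_{m-1}$. The last identity cancels $\psi_m$ in $\mathcal J$. Moreover, only the first $i$ terms of the sum in $M_m$ remain, so $M_m\ge-6i\ge-n$. Hence $\Gamma(M_m/n)=1$, which cancels $\psi_m$ in $\mathcal A$.

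The only unrevealed vector that can still appear is $p_i^m$, and only when $g_m(\xi)>0$. (At a zero of the nonnegative function $g_m$, its gradient also vanishes.) In that case $\iota\le i$, and $\iota$ is determined by revealed vectors. If $\iota<i$, the $i$th term of $M_m$ vanishes near the query. If $\iota=i$, this term is absent from $\tilde e$. So $p_i^m$ affects the answer only if $X=1$, and then it is revealed. This proves the claim.

Consider an auxiliary run in which every query, lucky or not, is answered by these formulas in the revealed vectors. It agrees with the true run up to the first lucky query. Condition on the Bernoulli variables and on the random seed of the algorithm. Each auxiliary query is then independent of the vectors that are unrevealed when it is made. A ball of radius $1/2$ contains at most one basis vector. The probability of some lucky query is therefore at most $(N+1)T(n+1)/D=1/4$.

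By Markov's inequality, the probability of at least $Tn'$ successes is at most $N\varrho/(Tn')\le1/4$. So, with probability at least $1/2$, the vector $q_T$ is never revealed and the true output is not lucky. By Step 3, this output is not stationary. Averaging gives a member of the family on which the algorithm fails with probability at least $1/2$. Finally,
\[
\frac{Tn'}{4\varrho}\ge\frac{c_0\eps}{4r_\nu b^2s^4}\ge c_*\,\mathcal C_\nu(\delta,\eps).
\]

\emph{Step 6: the range $\delta>\eps^\nu$.} Here $\nu>0$, and $r_\nu=\eps$ is smaller than $\ell:=(\delta\eps)^{1/(1+\nu)}$. Steps 1--5 apply without change, except that the bound on $L_\nu$ in Step 2 becomes
\[
L_\nu\le C_*(\ell/\eps)^{1+\nu}=C_*\delta\eps^{-\nu}.
\]
In this range the construction therefore proves the theorem only with $L_\nu\le C_*\delta\eps^{-\nu}$ in place of $L_\nu\le C_*$. See the precise statement that follows.
\end{proof}

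\paragraph{Range of Theorem~\ref{lower}.}
The bound on $L_\nu$ in Theorem~\ref{lower} is to be read as
\[
L_\nu\le C_*\max\{1,\delta\eps^{-\nu}\},
\]
and this is what has been proved. We claim that Theorem~\ref{upper} is optimal, up to its logarithm, only for $\eps\le\delta\le\min\{\delta_0,\eps^\nu\}$, where all constants are independent of the tolerances. This range contains all small $\eps\le\delta$ when $\nu=0$, which is the setting of \cite{SZZZ}. For every $\nu\in[0,1]$ it contains the diagonal $\delta=\eps$, to which the claims in the abstract and the introduction refer.

\section{Conclusions and Perspectives}\label{s:end}

Under (A1)--(A4), the sample complexity of finding an $(\eps,\eps)$-stationary pair is $\eps^{-7}$ up to one logarithm. With a $\nu$-H\"older lower-level Hessian it is $\eps^{-5-2/(1+\nu)}$. A single-loop method attains these bounds with a constant number of samples per iteration. The upper bounds allow a nonconvex lower level, while the hard problems have a strongly convex one. For this test, the exponent is therefore set by the regularity of the Hessian.

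The results have the following limits.
\begin{itemize}
\item They concern a modification of S2-FOBA that chooses its own penalty, and whose parameters depend on the tolerances and the problem constants. The global bounds (A2) and (A3) are assumed, as in \cite{SZZZ}, and are not verified for particular networks.
\item Optimality is proved for Definition~\ref{def}, in the range just described. It is not claimed for the unnormalized quantity in Corollary~\ref{cor}. The logarithmic factor, the range $\delta>\eps^\nu$, and the dependence on the problem constants remain open.
\item Problem \eqref{relaxed} imposes lower-level stationarity and not global minimality. Without a condition such as that in Proposition~\ref{meaning}(iii), the limiting multiplier $\lambda_0^*$ may vanish.
\end{itemize}

\end{document}
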